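# The Approximation Threshold of Stochastic Bin-Packing with Time-Varying Item Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic bin-packing with time-varying item sizes, jobs arrive at a large pool of servers, change size according to Markov chains, and cannot be moved. Hong, Xie, and Wang showed that the optimal number of active servers is asymptotically the value of a single-server linear program. That program has exponential size. We determine how well its value can be approximated in polynomial time.

We consider one resource, job sizes at most $1$, an integer server capacity $B$, and a budget $\epsilon>0$ on the mean overload per server. Let $y^*$ solve $\mathbb E(\mathrm{Poisson}(y^*)-B)^+=\epsilon$. Random routing, which ignores the job dynamics, has approximation ratio $\alpha=(B+\epsilon)/y^*$. We prove that every smaller constant ratio is NP-hard to achieve, even with only two job sizes. For $B=1$, the threshold grows like $1/\sqrt{2\epsilon}$ as $\epsilon\to0$.

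We then show that a small random start-up delay changes the picture, provided the number of jobs per server is not capped. Suppose the first phase of every job has a mean duration of at least a fixed fraction of the mean age of the load. Then there is a randomized quasi-polynomial-time approximation scheme, however the jobs behave afterwards. If every phase is that long, there is a randomized polynomial-time scheme. Both schemes output a dispatch policy.

## 1 Introduction

### 1.1 Background and Motivation

A data center assigns each arriving job to a server and tries to keep few servers running. This is a bin-packing problem whose items arrive and leave at random. When sizes are constant, simple policies are asymptotically optimal as the arrival rate grows [20, 21]. Their benchmark is the configuration linear program, which for one resource can be approximated arbitrarily well in polynomial time [10].

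Real jobs change size while they run. Hong, Xie, and Wang [9] modeled each size as a Markov chain and allowed a small budget of resource contention. They reduced the problem to the control of one server with an unlimited supply of jobs. Their policy Join-Requesting-Server (JRS) converts the single-server optimum into a dispatch policy with an $O(\sqrt r)$ optimality gap, where $r$ scales the arrival rates. However, the single-server problem has a variable for every configuration, and there are exponentially many configurations. As they note, the method is meant for servers that are not too large.

This leaves a basic question. Knowledge of the job dynamics can save many servers, but how much of that saving is available to an efficient algorithm?

Earlier work does not settle this. The approximation algorithms for stochastic packing in [3, 12, 13, 14] treat items whose size is drawn once. Inventory staggering [1] chooses offsets for periodic sawtooth loads in a single store. Hardness results are known for queueing networks [18], and recently for stochastic scheduling [17] and online matching [22]. To our knowledge, no approximation or hardness result was known for the model of [9].

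### 1.2 Problem Formulation: A Simplified Version

Suppose a server has capacity $1$, and each job alternates between sizes $0$ and $1$ until it departs. The mean load in excess of capacity may be at most $\epsilon$ per server. Let $vr$ be the mean total load.

If the bursts of different jobs could be interleaved perfectly, $vr/(1+\epsilon)$ servers would suffice. If jobs are routed at random, each server has a Poisson load, and about $vr/\sqrt{2\epsilon}$ servers are needed for small $\epsilon$. At $\epsilon=0.01$ the two counts differ by a factor of about $7$. The optimum lies between them, and we ask whether it can be located efficiently.

### 1.3 Main Result

Our first result is that, in the worst case, the two extremes cannot be told apart. For every integer capacity $B$ and budget $\epsilon>0$, it is NP-hard to distinguish instances that interleave almost perfectly from instances on which no policy noticeably improves on random routing. So random routing has the best constant approximation ratio achievable in polynomial time, unless $\mathrm P=\mathrm{NP}$ (Theorem 1).

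The hard instances rely on precise control of start times. Our second result shows that this is essential when the number of jobs per server is not capped (Theorem 2). Give each job an exponential start-up delay whose mean is any fixed fraction of the mean age of the load. The optimum of the delayed system can then be approximated within $1+\delta$ in quasi-polynomial time, even if sizes later change arbitrarily fast. If all phases are as slow as the start-up phase, the running time is polynomial.

These schemes classify the complexity of the problem. Their constants are far too large for direct use.

### 1.4 Approach Overview

Two questions guide the proofs. *How can a fixed combinatorial problem survive the dispatcher's freedom to choose start times? And why does noise remove the difficulty?*

**Encoding a set system in time.** We turn sets into periodic size profiles using discrete logarithms modulo a prime. Jobs that start together overlap exactly as their sets do. Jobs with different offsets are nearly independent, so shifting gains nothing over random routing.

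A second obstacle is that the dispatcher must serve every job type. The set system must therefore have perfect partitions that use all sets equally often.

**Smoothness from independence.** For the schemes, we put prices on jobs and solve a single-server problem with a constant number of stages. Jobs evolve independently, so adding two small, newly started jobs affects a smoothed value function almost additively. Each request can then be restricted to a few job types. If all phases are slow, a constant number of statistics suffices to describe the server.

**Relation to earlier techniques.** The set system combines Feige's multi-prover construction [5] with the color-permutation idea of [6, 7]. Poisson thresholds for static coverage problems are due to Feige [5] and to Barman, Fawzi, and Fermé [2]. Li and Deshpande [13] approximated utilities by sums of exponentials for static problems; we carry such sums through the Bellman recursion. The single-server viewpoint and the use of virtual jobs come from [9].

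### 1.5 Paper Organization

Section 2 gives the model. Section 3 states the results and derives Theorem 2 from three components. Section 4 describes and analyzes the policies. Section 5 proves hardness, and Section 6 solves the single-server pricing problem. The appendices contain the remaining proofs.

## 2 Problem Formulation

**Job Model.** Each job follows an independent continuous-time Markov chain on a set $\mathcal I$ of $I$ phases until it departs, which it does almost surely. Phase $i$ has size $s_i\in[0,1]$ and total exit rate $q_i$. Jobs that start in phase $i$ are of *type* $i$ and arrive as a Poisson process of rate $\lambda_ir\ge0$.

Let $m_i(t)$ be the expected size at time $t$ of a job started in phase $i$, where a departed job has size $0$. Define
$$
w_i=\int_0^\infty m_i(t)\,dt,\qquad v=\sum_i\lambda_iw_i,\qquad \tau=\frac1v\sum_i\lambda_i\int_0^\infty t\,m_i(t)\,dt .
$$
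Thus $w_i$ is the expected *work* of a job, $vr$ is the mean total load, and $\tau$ is the *mean age of the load*. We assume $v>0$. Let $\rho r$ be the mean number of jobs in the system.

**Server Model.** There are infinitely many servers. A job is assigned on arrival and never moves. A server's configuration $\mathbf k$ counts its jobs in each phase. Its load is $\mathbf s\cdot\mathbf k$, and its *overload* is $(\mathbf s\cdot\mathbf k-B)^+$, where $B\ge1$ is an integer. This is the example of contention cost suggested in [9]. A server holds at most $K_{\max}$ jobs, and we allow $K_{\max}=\infty$.

**Performance Goal.** Policies may be randomized and may use the entire past. Start the system empty. Let $N(\sigma)$ and $H(\sigma)$ be the limit superior of the time-averaged expected number of active servers and of the total overload under policy $\sigma$.

The problem of [9] is to minimize $N$ subject to $H\le\epsilon N$. It is more convenient to minimize
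$$
Z(\sigma)=\max\{N(\sigma),\,H(\sigma)/\epsilon\}.
$$
The two problems have the same optimal value $Z^*(r)$, as shown in Appendix B. Splitting arrivals at random shows that $Z^*$ is subadditive, and private servers give $Z^*(r)\le\rho r$. Hence the following limit exists:
$$
n^*=\lim_{r\to\infty}Z^*(r)/r .
$$

**Computational Model.** An instance lists the rational rates, the sizes, and $K_{\max}$. Its bit length is $\mathsf n$. The numbers $B$ and $\epsilon$ are fixed. Job counts are stored in binary. Matrix exponentials and multinomial samples [4] can be computed in polynomial time with exponentially small error, which we absorb into the other errors.

## 3 Main Result and Our Approach

### 3.1 Main Result

Write $\mathrm{Poi}(y)$ for a Poisson variable of mean $y$. The function $\varphi(y)=\mathbb E(\mathrm{Poi}(y)-B)^+$ is convex and increasing, with $\varphi(0)=0$. Define $y^*$ and $\alpha$ by
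$$
\varphi(y^*)=\epsilon,\qquad \alpha=(B+\epsilon)/y^*>1 .
$$

**Theorem 1 (Approximation Threshold).** *Fix an integer $B\ge1$ and $\epsilon>0$.*

*(a) Let $n_R=\max\{v/y^*,\rho/K_{\max}\}$. Random routing has $Z\le n_Rr+o(r)$, and $n^*\le n_R\le\alpha n^*$.*

*(b) For every $\eta>0$, it is NP-hard to distinguish instances with*
$$
n^*\le(1+\eta)\frac{v}{B+\epsilon}\qquad\text{from instances with}\qquad n^*\ge(1-\eta)\frac v{y^*}.
$$
*This holds when all sizes are $0$ or $1$ and each job follows a fixed path of phases with equal rates. It holds both for $K_{\max}=\infty$ and for polynomially bounded $K_{\max}$.*

*Consequently, approximating $n^*$ within any constant factor below $\alpha$ is NP-hard.*

**Theorem 2 (Approximation Schemes).** *Let $K_{\max}=\infty$, and fix $B$, $\epsilon$, $\delta\in(0,1)$, and $\Lambda\ge1$. Consider the conditions*

*(a) $q_i\tau\le\Lambda$ for every phase $i$ with $\lambda_i>0$;*

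*(b) $q_i\tau\le\Lambda$ for every phase $i$.*

*Under either condition, a randomized algorithm outputs a number $\hat n$ and a dispatch policy such that, with probability at least $2/3$,*
$$
n^*\le\hat n\le(1+\delta)n^*\qquad\text{and}\qquad Z\le\hat nr+o(r).
$$
*The running time is $\exp((\log\mathsf n)^{O(1)})$ under (a). Under (b) it is $C\,\mathsf n^{O(1)}$ with an absolute exponent, where $C$ depends only on $B,\epsilon,\delta,\Lambda$. The same bounds apply to each decision that a server makes under the policy.*

Condition (a) restricts only initial phases. Take any instance and prepend to each job a phase of size $0$ and mean duration $\theta\tau$. The new instance satisfies (a) with $\Lambda=1+1/\theta$.

### 3.2 Our Approach

Theorem 1 is proved in Sections 4.1 and 5. Here we reduce Theorem 2 to a single-server problem.

Rescale time so that $\tau=\delta$, which changes neither $v$ nor $n^*$. Put
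$$
q=\Lambda/\delta,\qquad T=\lceil\Lambda/\delta^2\rceil,\qquad \mathcal I_0=\{i:\lambda_i>0,\ w_i>0\}.
$$
Then $q/T\le\delta$, and $q_i\le q$ for $i\in\mathcal I_0$. Job types with $w_i=0$ never create load and can be ignored.

**A Single-Server System.** A server starts empty and runs for one unit of time, called a *window*. At each time $0,1/T,\dots,(T-1)/T$, it observes its configuration and requests a vector $\mathbf a\in\mathbb Z_+^{\mathcal I_0}$ of new jobs. A *plan* $\pi$ is a possibly randomized rule for these requests. Let $a_i(\pi)$ be its expected number of type $i$ requests, and let
$$
u(\pi)=\mathbb E\int_0^1\min\{\text{load}(t),B\}\,dt
$$
be its *served work*. For prices $\mathbf c\ge0$, define
$$
g(\mathbf c)=\sup_\pi\{u(\pi)-\mathbf c\cdot\mathbf a(\pi)\}\ge0 .
$$
Call a plan *bounded* if each of its requests satisfies $\mathbf w\cdot\mathbf a\le2B/\delta$.

**Theorem 3 (Lower Bound).** *Under condition (a), for every $n>n^*$ and $\mathbf c\ge0$,*
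$$
g(\mathbf c)+\mathbf c\cdot\boldsymbol\lambda/n\ \ge\ (1-2\delta)\,v/n-\epsilon .
$$

**Theorem 4 (Conversion).** *Let $K_{\max}=\infty$. For a bounded plan $\pi$ and $n>0$, put*
$$
u_n(\pi)=u(\pi)-\sum_{i\in\mathcal I_0}w_i\big(a_i(\pi)-\lambda_i/n\big)^+ .
$$
*The policy of Section 4.2 uses $\lceil nr\rceil$ servers and has $H\le nr\,(v/n-u_n(\pi))+o(r)$.*

**Theorem 5 (Pricing).** *Assume condition (a) or (b), and let $\delta w_i\le c_i\le2w_i$ for $i\in\mathcal I_0$. There is a bounded plan with $u(\pi)-\mathbf c\cdot\mathbf a(\pi)\ge g(\mathbf c)-\delta$. It can be constructed and run within the corresponding time bound of Theorem 2.*

**Proof of Theorem 2 Based on Theorems 3–5.** Fix a candidate $n\ge v/(B+\epsilon)$, and set $z_i(\pi)=w_i(a_i(\pi)-\lambda_i/n)$. For bounded plans, $\|\mathbf z\|_1\le G:=2BT/\delta+B+\epsilon$.

Given $\boldsymbol\gamma\in[0,1]^{\mathcal I_0}$, apply Theorem 5 with $c_i=(\delta+\gamma_i)w_i$. If $n>n^*$, Theorem 3 shows that the resulting plan satisfies
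$$
u-\boldsymbol\gamma\cdot\mathbf z=u-\mathbf c\cdot\mathbf a+\frac{\mathbf c\cdot\boldsymbol\lambda}{n}+\delta\,\mathbf w\cdot\mathbf a-\frac{\delta v}{n}\ \ge\ (1-3\delta)\frac vn-\epsilon-\delta. \tag{1}
$$
Polynomially many simulated windows give estimates with $|\hat u-u|+\|\hat{\mathbf z}-\mathbf z\|_1\le\delta$. We take enough samples that all estimates in the algorithm are this accurate with probability at least $2/3$.

Update $\boldsymbol\gamma$ by projected gradient ascent in the direction $\hat{\mathbf z}$. By the standard regret bound [23], after $O(IG^2/\delta^2)$ rounds,
$$
\operatorname{avg}(\boldsymbol\gamma\cdot\hat{\mathbf z})\ \ge\ \sum_i(\operatorname{avg}\hat z_i)^+-\delta,
$$
where averages are over rounds. *Accept* $n$ if
$$
\operatorname{avg}\hat u-\sum_i(\operatorname{avg}\hat z_i)^+\ \ge\ (1-3\delta)\,v/n-\epsilon-3\delta .
$$
By (1), every $n>n^*$ is accepted.

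For an accepted $n$, let $\bar\pi$ run the plan of a uniformly chosen round. The left side of the test is within $\delta$ of $u_n(\bar\pi)$, so $v/n-u_n(\bar\pi)\le\epsilon+7\delta(B+\epsilon)$. Theorem 4 then gives $Z\le\hat nr+o(r)$, where $\hat n=(1+7\delta(B+\epsilon)/\epsilon)\,n$. In particular $\hat n\ge n^*$.

Test $n=(1+\delta)^jv/(B+\epsilon)$ for $j=0,1,\dots$, and stop at the first acceptance. Section 4.1 shows that $v/(B+\epsilon)\le n^*\le v/y^*$. So a constant number of tests suffices, and the accepted $n$ is at most $(1+\delta)n^*$. Replacing $\delta$ by a suitable constant multiple completes the proof. ∎

## 4 Proposed Policies

### 4.1 Random Routing and Proof of Theorem 1(a)

Every policy satisfies $vr\le BN+H$ and $\rho r\le K_{\max}N$. Therefore $n^*\ge\max\{v/(B+\epsilon),\rho/K_{\max}\}\ge n_R/\alpha$.

Write $X\le_{cx}Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex $f$. This order is preserved by independent sums.

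If $K_{\max}=\infty$, send each job to a uniformly random one of $L=\lceil n_Rr\rceil$ servers. The number of jobs in each phase on a server is Poisson, independently across phases. Thinning and Jensen's inequality give $s\,\mathrm{Poi}(x)\le_{cx}\mathrm{Poi}(sx)$ for $s\in[0,1]$. So each server has expected overload at most $\varphi(vr/L)\le\epsilon$.

If $K_{\max}<\infty$, use $L=\lceil n_Rr+r^{2/3}\rceil$ servers with $K_{\max}$ slots each. A job takes a uniformly random free slot, or a private server if none is free. The total number of jobs is Poisson with mean at most $\rho r$, so $o(r)$ private servers are active on average.

Given the jobs in the pool, with total load $V$, their slots are uniformly arranged. A server's load is thus a sum of $K_{\max}$ draws without replacement from numbers in $[0,1]$. It is dominated in convex order by the sum with replacement [8, Theorem 4], and hence by $\mathrm{Poi}(V/L)$. The total load of the system bounds $V$, and it has mean at most $vr$ and variance $O(r)$. So each server has expected overload at most $\epsilon+o(1)$. ∎

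### 4.2 Windowed Requests and Proof of Theorem 4

Use $L=\lceil nr\rceil$ servers, and let $\kappa=r^{-1/3}$. Take $r$ large enough that $2\kappa<1/T$. The policy has two steps.

- **Step 1 (Requesting).** Each server chooses an independent uniform offset in $[0,1)$ and runs consecutive windows from that time. In each window it runs $\pi$ on an initially empty *model*. A requested job enters the model at once, as a simulated job.
- **Step 2 (Dispatching).** Divide time into slots of length $\kappa$. Pair the type $i$ requests of one slot, in order, with the type $i$ arrivals of the next slot, as far as possible. Suppose a paired model job has not yet left its initial phase. Then the arrival goes to that server, and the model job follows the real job from then on. We say that it is *backed*. Every other arrival goes to any of the $L$ servers.

By memorylessness, backing does not change the law of a model job. So the models are independent runs of $\pi$.

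In a slot, the number $R_i$ of type $i$ requests is a sum of $L$ independent bounded variables, with total mean $L\kappa a_i(\pi)$ and variance $O(r\kappa)$. The number $A_i$ of arrivals in the next slot is $\mathrm{Poi}(\lambda_ir\kappa)$. Hence
$$
\mathbb E\min\{R_i,A_i\}\ge r\kappa\min\{na_i(\pi),\lambda_i\}-O(\sqrt{r\kappa}).
$$
A server makes at most one decision per slot, so the pairing of a job does not depend on that job's evolution. A paired job is therefore backed with probability at least $e^{-2q_i\kappa}$, after which its expected remaining work is $w_i$. Per unit time, the expected work done by model jobs while unbacked is at most
$$
r\sum_iw_i\big(na_i(\pi)-\lambda_i\big)^++o(r).
$$
On each server, $\min\{\text{real load},B\}$ is at least $\min\{\text{model load},B\}$ minus the unbacked load. So the real servers serve work at rate at least $nr\,u_n(\pi)-o(r)$. The overload equals the total load $vr$ minus the served work. ∎

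## 5 Proof of Theorem 1(b) (Hardness)

### 5.1 Preliminaries

We use four published results.

- **Gap coloring [6].** For some $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs (YES) from 5-regular graphs in which every 3-coloring leaves at least a $\gamma$ fraction of edges monochromatic (NO).
- **Parallel repetition [19].** If a two-prover game with a bounded number of answers has value at most $1-\gamma/2$, its $\ell$-fold repetition has value at most $2^{-c_0\ell}$. Here $c_0>0$ depends only on $\gamma$ and the number of answers.
- **Weil's bound [15, Theorem 5.41].** Let $\psi$ be a multiplicative character of order $e>1$ modulo a prime $P$. Let $f$ be a monic polynomial with $t$ distinct roots that is not an $e$-th power. Then $|\sum_z\psi(f(z))|\le(t-1)\sqrt P$.
- **Linnik's theorem [16].** The least prime congruent to $1$ modulo $x$ is at most $x^{O(1)}$.

We also use that $\mathrm{Bernoulli}(x)$ and $\mathrm{Poi}(x)$ can be coupled with expected absolute difference at most $x^2$. Functions on $\mathbb Z_+$ are extended by linear interpolation.

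### 5.2 A Set System That Either Partitions or Looks Poisson

**Lemma 1.** *Fix $R\ge1$ and $\eta_0\in(0,1)$. From a 5-regular graph one can construct in polynomial time an integer $K$, a set $U$, and subsets $S_1,\dots,S_m$, each of size $|U|/K$, with the following properties.*

*YES: There is a random partition of $U$ into $K$ of the sets that contains each $S_i$ with probability $K/m$.*

*NO: Take any multiset of $yK$ of the sets, with $y\le R$. Let $X$ count how many of them contain a uniformly random element of $U$. Then $\mathbb Ef(X)\ge\mathbb Ef(\mathrm{Poi}(y))-\eta_0$ for every convex $1$-Lipschitz $f$.*

**Proof.** *Construction.* Let $p$ and $\ell$ be constants chosen below. A *seed* $\omega$ consists of a uniformly random edge and a uniformly random endpoint of it, independently for each coordinate in $[p]\times[\ell]$.

The *question* to prover $j\in[p]$ lists the edges in coordinates $\{j\}\times[\ell]$ and the chosen endpoints in all other coordinates. By regularity, it is uniform over some number $Q$ of possibilities, the same for all $j$.

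An *answer* gives two distinct colors to the ends of each listed edge, and one color to each listed vertex. Together with $\omega$, it determines colors for all $p\ell$ chosen endpoints. This element of $\Sigma=\{1,2,3\}^{p\ell}$ is the answer's *projection*.

Let $U$ consist of all pairs $(\omega,x)$ with $x:\Sigma\to[p]$. There is one set for each triple of a prover $j$, a question, and an answer. It contains $(\omega,x)$ if $\omega$ poses that question to $j$ and $x$ maps the answer's projection to $j$. Every set has density $1/K$, where $K=pQ$.

*YES.* Take a proper coloring, and permute its colors independently and uniformly in each coordinate. Answer every question according to these colorings. This selects $K$ sets, and each question receives a uniformly distributed answer. For each $\omega$, all provers have the same projection $\xi$. So $(\omega,x)$ is covered exactly once, by prover $x(\xi)$.

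*NO.* Consider the game in which one prover properly colors a random edge and the other must agree on the color of a random endpoint. Its value is at most $1-\gamma/2$. For $j\ne j'$, condition on the coordinates outside $\{j\}\times[\ell]$. Parallel repetition shows that, under any strategies, provers $j$ and $j'$ have equal projections with probability at most $2^{-c_0\ell}$.

The multiset gives a list of answers, with repetitions, for each prover and question. Call $\omega$ *bad* if it poses a question whose list has more than $D$ entries, or if the lists of two different provers share a projection. At most $RK/D$ lists are that long. Choosing a random entry from every other nonempty list defines strategies. Hence
$$
\mathbb P(\text{bad})\le\beta:=Rp/D+p^2D^2\,2^{-c_0\ell}.
$$

Let $pY(\omega)$ be the total length of the $p$ lists selected by $\omega$. Then $\mathbb E[X\mid\omega]=Y$ and $\mathbb EY=y$.

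If $\omega$ is not bad, each projection $\xi$ comes from at most one prover, say $n_\xi$ times. Conditionally on $\omega$, we have $X=\sum_\xi n_\xi b_\xi$, where the $b_\xi$ are independent $\mathrm{Bernoulli}(1/p)$ variables. By Jensen's inequality, $n_\xi b_\xi\ge_{cx}\mathrm{Binomial}(n_\xi,1/p)$. With $F(y)=\mathbb Ef(\mathrm{Poi}(y))$, it follows that
$$
\mathbb E[f(X)\mid\omega]\ge F(Y)-Y/p .
$$
If $\omega$ is bad, we still have $\mathbb E[f(X)\mid\omega]\ge f(Y)\ge F(Y)-\sqrt Y$.

The function $F$ is convex, since $F''$ is an expected second difference of $f$. Jensen's inequality and Cauchy–Schwarz give
$$
\mathbb Ef(X)\ge F(y)-R/p-\sqrt{R\beta}.
$$
Choose $p$, then $D$, then $\ell$ large enough. ∎

### 5.3 Making the Set System Robust to Shifts

Let $a=\varphi'(y^*)=\mathbb P(\mathrm{Poi}(y^*)\ge B)\in(0,1)$ and $b=ay^*-\epsilon\ge0$. By convexity, $\varphi(y)\ge ay-b$ for all $y$. Fix $R\ge2B/(1-a)$ and a small $\eta\in(0,a)$.

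Choose a prime $P\equiv1\pmod{|U|}$, and identify $U$ with $\mathbb Z_{|U|}$. For nonzero $z\in\mathbb Z_P$, let $\chi(z)\in U$ be the discrete logarithm of $z$ reduced modulo $|U|$. Define *profiles*
$$
f_i(0)=0,\qquad f_i(z)=\mathbf 1\{\chi(z)\in S_i\}\quad(z\ne0).
$$
Each profile has exactly $(P-1)/K$ ones.

**Lemma 2.** *One can choose a constant $\eta_0$ and a polynomially bounded $P$ so that the following holds in the NO case. Every finite multiset of $yK$ pairs $(i,d)\in[m]\times\mathbb Z_P$ satisfies*
$$
\frac1P\sum_{z\in\mathbb Z_P}\Big(\sum_{(i,d)}f_i(z-d)-B\Big)^+\ \ge\ ay-b-\eta. \tag{2}
$$

**Proof.** If $y>R$, the left side is at least $y(1-1/P)-B$. This is at least $ay$ once $P\ge2/(1-a)$.

Now let $y\le R$. Group the pairs by their shift $d$, and say that group $d$ has $y_dK$ members. Let $X_d$ be its load at a uniformly random $z$. Let $X'_d$ count the sets of the group that contain a uniform element of $U$, chosen independently for each $d$.

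*Independent groups.* We replace the $X'_d$ by independent $\mathrm{Poi}(y_d)$ variables, one at a time. With the other variables fixed, the overload is a convex $1$-Lipschitz function of the one being replaced.

At most $R/\sqrt{\eta_0}$ groups have $y_d\ge\sqrt{\eta_0}$, and by Lemma 1 each of these replacements costs at most $\eta_0$. In any other group, $X'_d$ is integer-valued with mean $y_d<1$. So it dominates $\mathrm{Bernoulli}(y_d)$ in convex order, and the replacement costs at most $y_d^2\le\sqrt{\eta_0}\,y_d$. Thus
$$
\mathbb E\Big(\sum_dX'_d-B\Big)^+\ge\varphi(y)-2R\sqrt{\eta_0}. \tag{3}
$$

*Limited independence.* Fix a constant $t$ and at most $t$ distinct shifts $d$. Expand the indicator that $(\chi(z-d))_d$ equals a given pattern in the characters of $\mathbb Z_{|U|}$. Weil's bound applies to every nontrivial term, and at most $t$ values of $z$ make some argument zero. So the probability of each pattern is within $2t/\sqrt P$ of uniform. Consequently, any $t$ of the $X_d$ are within total variation distance
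$$
\theta=2t|U|^t/\sqrt P
$$
of the corresponding $X'_d$.

*Truncation.* Write $(\sum x_d-B)^+=\sum x_d-B+\Phi(\mathbf x)$, where $\Phi(\mathbf x)=(B-\sum x_d)^+\in[0,B]$. The means of $\sum X_d$ and $\sum X'_d$ differ by at most $R/P$. For a set $A$ of groups, put
$$
\Phi_A(\mathbf x)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\Big(B-\sum_{d\in A'}x_d\Big)^+ .
$$
Then $\Phi=\sum_A\Phi_A$ and $|\Phi_A|\le2^{|A|}B$. Moreover, $\Phi_A(\mathbf x)=0$ if $x_d=0$ for some $d\in A$.

Let $\nu(\mathbf x)$ be the number of nonzero coordinates. If $\nu<t$, all terms with $|A|\ge t$ vanish. If $\nu\ge t$, we use $\binom\nu j\le\binom\nu t\binom tj$ for $j\le t$. In both cases,
$$
\Big|\Phi-\sum_{|A|<t}\Phi_A\Big|\le3^tB\binom\nu t .
$$
Independence gives $\mathbb E\binom{\nu(\mathbf X')}t\le R^t/t!$. The truncated sum and $\binom\nu t$ are each sums of at most $(RK+1)^t$ bounded functions of at most $t$ coordinates. Therefore
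$$
|\mathbb E\Phi(\mathbf X)-\mathbb E\Phi(\mathbf X')|\le2B(3R)^t/t!+O\big((RK+1)^t\theta\big).
$$

Choose the constants $\eta_0$ and $t$ so that their error terms are small. Then apply Linnik's theorem to a large polynomial multiple of $|U|$. This gives a polynomially bounded $P$ that makes the other terms small. Now (3) and $\varphi(y)\ge ay-b$ give (2). ∎

### 5.4 The Packing Instance

Let $M$ be a large constant and $\Theta=MP$. There are $m$ job types, each with arrival rate $r$. A type $i$ job passes through blocks $0,\dots,\Theta-1$ and then departs. Each block consists of $\Theta^3$ successive phases of rate $\Theta^3$. In block $z$ the job has size $f_i(z\bmod P)$.

The instance has polynomial size. Every job has expected work $w=M(P-1)/K\ge M$, and $v=mw$. We take $K_{\max}=\lceil B+\epsilon\rceil K$ or $K_{\max}=\infty$.

The *ideal version* of a job arrives at the same time and spends exactly one time unit in each block. For the real job, the time to finish $z$ blocks has mean $z$ and variance at most $\Theta^{-2}$. So the expected total time during which the two versions disagree in block or presence is at most $\Theta\cdot\Theta^{-1}=1$. We call this time the job's *discrepancy*.

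**NO instances.** Fix any policy, and stop arrivals at time $t$. Let $A_t$ be the total active server time and $\Omega_t$ the total overload until all jobs have left.

Replace every job by its ideal version. Then trim it to the periods $[jP,(j+1)P)$ that it covers completely, of which there are at least $M-1$.

Consider one server and one period. A job that arrived at time $t_0$ has size $f_i(z+\lfloor x-t_0\rfloor)$ at time $jP+z+x$, where $x\in[0,1)$ and arguments are taken modulo $P$. For each $x$, this is a system of integer shifts. By (2), a server that holds $yK>0$ trimmed jobs during a period accumulates overload at least $P(ay-b-\eta)$.

Sum over servers and periods. Returning to the real jobs lowers the overload, and the active time, by at most the total discrepancy. The expected number of jobs is $mrt$, so for large $M$,
$$
\mathbb E\Omega_t+(b+\eta)\,\mathbb EA_t\ \ge\ mrt\Big(\frac{a(M-1)P}K-1-b-\eta\Big)\ \ge\ (a-\eta)\,vrt. \tag{4}
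$$
The expected contribution after time $t$ is bounded as $t\to\infty$. Hence $H+(b+\eta)N\ge(a-\eta)vr$. Since $\epsilon+b=ay^*$,
$$
n^*\ge\frac{a-\eta}{ay^*+\eta}\,v .
$$

**YES instances.** We use the conversion theorem of [9, Theorem 3], for finite $K_{\max}$. Suppose a Markovian single-server policy has stationary throughputs $\lambda_i/\bar n$ and mean overload at most $\epsilon$ conditional on being nonempty. Then JRS achieves $Z\le(1+O(r^{-1/2}))\,\bar nr$, so $n^*\le\bar n$.

Let $\epsilon'=(1-\eta)\epsilon$. Let $J\in\{\lfloor B+\epsilon'\rfloor,\lceil B+\epsilon'\rceil\}$ be random with mean $B+\epsilon'$. When the server is empty, it waits an exponential time of mean $1$. It then requests the jobs of $J$ independent partitions from Lemma 1, and requests nothing more until it is empty again.

A cycle serves $K'=(B+\epsilon')K$ jobs in expectation, divided equally among the types. The ideal load never exceeds $J$, and $J\ge B$. So the expected overload per cycle is at most $\epsilon'\Theta+K'$. The expected busy time lies in $[\Theta,\Theta+K']$.

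Since $K/\Theta\le1/M$, the conditional mean overload is at most $\epsilon$ for large $M$. For large $M$ and $P$,
$$
n^*\le\frac{m(\Theta+K'+1)}{K'}=\frac{v\,(\Theta+K'+1)}{(B+\epsilon')M(P-1)}\le\frac{(1+\eta)\,v}{B+\epsilon'} .
$$
Removing the service limit cannot increase $n^*$. Taking $\eta$ small in the two cases proves Theorem 1(b). ∎

*Remark.* The barrier applies to dispatchers as well as to estimates of $n^*$. Inequality (4) holds for all $r$ and $t$. Suppose a polynomial-time dispatcher achieved $\max\{\mathbb EA_t,\mathbb E\Omega_t/\epsilon\}\le\alpha'n^*rt$ on these instances, for a constant $\alpha'<\alpha$ and with $r$ and $t$ fixed polynomials in $\mathsf n$. Simulating it would distinguish YES from NO, giving $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Proof of Theorem 5 (Pricing)

### 6.1 Preliminaries

Let $\mathcal P_t$ be the transition operator of a server that makes no requests for time $t$. Define
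$$
\mathcal R(\mathbf k)=\mathbb E_{\mathbf k}\int_0^{1/T}\min\{\text{load}(t),B\}\,dt .
$$
Then $g(\mathbf c)=V_0(\mathbf 0)$, where $V_T=0$ and
$$
W_t=\mathcal R+\mathcal P_{1/T}V_{t+1},\qquad V_t(\mathbf k)=\max_{\mathbf a}\{W_t(\mathbf k+\mathbf a)-\mathbf c\cdot\mathbf a\}. \tag{5}
$$
We have $0\le W_t\le B$. Call $\mathbf a$ *affordable* if $\mathbf c\cdot\mathbf a\le2B$, which implies $\mathbf w\cdot\mathbf a\le2B/\delta$. All plans below make only affordable requests.

Write $D_iW(\mathbf k)=W(\mathbf k+\mathbf e_i)-W(\mathbf k)$, and set $\zeta=\delta/(10T^2)$. In this section, constants depend only on $B$, $\delta$, and $\Lambda$.

Given $S>0$, put $\kappa=\zeta\delta/(2BS)$. A *lump* of type $i$ consists of $l_i=\lceil\kappa/w_i\rceil$ jobs of that type. Let $\mathcal A(S)$ be the set of affordable requests made of whole lumps. Each lump has work at least $\kappa$, so such a request has at most
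$$
\nu(S)=4B^2S/(\delta^2\zeta)
$$
lumps. Hence $|\mathcal A(S)|\le(I+1)^{\nu(S)}$.

**Lemma 3 (Sparse Requests).** *Suppose $W$ takes values in an interval of length $2B$, and $|D_iD_iW|\le Sw_i^2$ for all $i\in\mathcal I_0$. Then restricting $\mathbf a$ to $\mathcal A(S)$ lowers $\max_{\mathbf a}\{W(\mathbf k+\mathbf a)-\mathbf c\cdot\mathbf a\}$ by at most $\zeta$, for every $\mathbf k$.*

**Proof.** An unaffordable request is worse than $\mathbf 0$, so a maximizer $\mathbf a$ is affordable. Round each $a_i$ independently and without bias to a neighboring multiple $a'_i$ of $l_i$.

If $l_i=1$, nothing changes. Otherwise $l_iw_i\le2\kappa$ and $\operatorname{Var}a'_i\le l_ia_i$. The function $W(\mathbf k+\mathbf a)+Sw_i^2a_i^2/2$ is convex in $a_i$. Applying Jensen's inequality one coordinate at a time gives
$$
\mathbb EW(\mathbf k+\mathbf a')\ \ge\ W(\mathbf k+\mathbf a)-\frac S2\sum_iw_i^2\operatorname{Var}a'_i\ \ge\ W(\mathbf k+\mathbf a)-S\kappa\,\mathbf w\cdot\mathbf a .
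$$
The loss is at most $\zeta$, and the expected price is unchanged. So some outcome $\mathbf a'$ is within $\zeta$ of optimal. If it is unaffordable, use $\mathbf 0$ instead. ∎

### 6.2 Proof Under Condition (a)

The maximum in (5) destroys bounds on second differences. We therefore analyze a smoothed recursion, and use it only to show that small action sets suffice.

**Smoothing.** Replace $\min\{x,B\}$ in $\mathcal R$ by
$$
f(x)=\zeta^{-1}\int_{B-\zeta}^B\min\{x,y\}\,dy,
$$
and call the result $\mathcal R_f$. Then $0\le\min\{x,B\}-f(x)\le\zeta$, the function $f$ is $1$-Lipschitz, and $f'$ is $(1/\zeta)$-Lipschitz.

Starting from $b_{T-1}=0$, define
$$
S_t=q/\zeta+b_t,\qquad \mathcal A_t=\mathcal A(S_t),\qquad \beta_t=\nu(S_t)\log(I+1)/\zeta,\qquad b_{t-1}=b_t+\beta_t .
$$
Each step multiplies $S_t$ by $O(\log(I+1))$. Hence $\log|\mathcal A_t|=O(\log^T(I+1))$.

Set $\widetilde V_T=0$, $\widetilde W_t=\mathcal R_f+\mathcal P_{1/T}\widetilde V_{t+1}$, and
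$$
\widetilde V_t(\mathbf k)=\frac1{\beta_t}\log\Big(\frac1{|\mathcal A_t|}\sum_{\mathbf a\in\mathcal A_t}e^{\beta_t(\widetilde W_t(\mathbf k+\mathbf a)-\mathbf c\cdot\mathbf a)}\Big).
$$
This soft maximum is at most the maximum over $\mathcal A_t$, and is within $\zeta$ of it. In particular $-T\zeta\le\widetilde W_t\le B$.

**Second differences.** Let $\Gamma_{ij}=\int_0^\infty m_i(x)m_j(x)\,dx$. We claim that, for all phases $i$ and $j$,
$$
|D_i\widetilde W_t|\le w_i,\qquad |D_iD_j\widetilde W_t|\le\Gamma_{ij}/\zeta+b_tw_iw_j. \tag{6}
$$
We argue by backward induction on $t$.

The soft maximum $\Psi$ is $1$-Lipschitz in the supremum norm, and its Hessian is $\beta_t$ times a covariance matrix. Thus
$$
|\Psi(\mathbf x+\mathbf y+\mathbf z)-\Psi(\mathbf x+\mathbf y)-\Psi(\mathbf x+\mathbf z)+\Psi(\mathbf x)|\le\beta_t\|\mathbf y\|_\infty\|\mathbf z\|_\infty .
$$
So (6) for $\widetilde W_t$ implies the same bounds for $\widetilde V_t$, with $b_t+\beta_t$ in place of $b_t$.

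Next let $X_i$ and $X_j$ be the phases at time $1/T$ of two independent extra jobs started in $i$ and $j$. Let $\mathbf k'$ be the configuration that the other jobs reach from $\mathbf k$. Then
$$
D_iD_j\mathcal P_{1/T}\widetilde V_t(\mathbf k)=\mathbb E\,D_{X_i}D_{X_j}\widetilde V_t(\mathbf k'),
$$
and similarly for first differences. A departed job contributes zero. By the Markov property and independence,
$$
\mathbb Ew_{X_i}=\int_{1/T}^\infty m_i,\qquad \mathbb E\Gamma_{X_iX_j}=\int_{1/T}^\infty m_im_j .
$$
Finally,
$$
|D_i\mathcal R_f|\le\int_0^{1/T}m_i,\qquad |D_iD_j\mathcal R_f|\le\zeta^{-1}\int_0^{1/T}m_im_j .
$$
These last bounds give the base case $t=T-1$. Adding the two contributions gives (6) for $t-1$.

**The role of the start-up delay.** A job of type $i\in\mathcal I_0$ stays in its initial phase for time $y$ with probability at least $e^{-qy}$. Hence $m_i(x+y)\ge e^{-qy}m_i(x)$. Integrating over $y$ gives $m_i(x)\le qw_i$, and so $\Gamma_{ii}\le qw_i^2$.

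By (6), Lemma 3 applies to $\widetilde W_t$ with $S=S_t$. Each stage loses at most $\zeta$ to each of smoothing, the soft maximum, and Lemma 3. Therefore $\widetilde V_0(\mathbf 0)\ge g(\mathbf c)-3T\zeta$.

On the other hand, $\widetilde V_t$ is at most the value of the unsmoothed problem restricted to the sets $\mathcal A_t$. That restricted problem thus has value at least $g(\mathbf c)-\delta/2$.

**Solving the restricted problem.** We use sparse sampling [11]. Let $M=\max_t|\mathcal A_t|$. To evaluate a configuration, draw $J$ independent samples of the stage reward and the next configuration for each action. Evaluate those configurations recursively, and take the best sample mean net of price. A reward sample only requires the configuration at one uniformly random time.

Each sampled return lies in $[0,B]$. So the expected largest deviation of the sample means from their expectations is at most $B\sqrt{M/J}$. By induction over stages, the expected largest error in the action values is at most $TB\sqrt{M/J}$.

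Acting greedily, with fresh samples at each stage, loses at most $2T^2B\sqrt{M/J}$ in total. This is at most $\delta/2$ for $J=\lceil16T^4B^2M/\delta^2\rceil$. Each decision takes time $(MJ)^T\mathsf n^{O(1)}$, which is quasi-polynomial. ∎

### 6.3 Proof Under Condition (b)

For $\psi\in[0,1]^{\mathcal I}$, write $\psi^{\mathbf k}=\prod_i\psi_i^{k_i}$. Call a function *simple* if, for some constant $A$, it has the form
$$
\sum_{d=1}^D\theta_d\,\psi_d^{\mathbf k},\qquad\text{with}\quad D\le A,\quad\sum_d|\theta_d|\le A,\quad1-\psi_{d,i}\le Aw_i .
$$
We need three facts. All approximations are uniform over all configurations.

*(i) $\mathcal P_t$ preserves simple functions.* By independence, $\mathcal P_t$ maps $\psi^{\mathbf k}$ to $\hat\psi^{\mathbf k}$. Here $\hat\psi_i$ is the expected value of $\psi$ at time $t$ for a job started in $i$, with value $1$ after departure. Expected remaining work does not increase with time, so $1-\hat\psi_i\le Aw_i$.

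*(ii) Let $F:[0,1]^D\to\mathbb R$ have supremum norm and Lipschitz constant bounded by constants. Then $F(\psi_1^{\mathbf k},\dots,\psi_D^{\mathbf k})$ is approximable by simple functions to any constant accuracy.* Use a Bernstein polynomial of constant degree. Its coefficients come from a constant number of values of $F$. Each monomial is again of the form $\psi^{\mathbf k}$, and $1-\prod x_d\le\sum(1-x_d)$ on $[0,1]$.

*(iii) $\mathcal R$ is within $\zeta$ of a simple function.* We have $\min\{\mathbf s\cdot\mathbf k,B\}=F(e^{-\mathbf s\cdot\mathbf k})$, where $F(z)=\min\{-\log z,B\}$ is Lipschitz. Also $1-e^{-s_i}\le s_i\le qw_i$. By (i) and (ii), the function $x_{\mathbf k}(t)=\mathbb E_{\mathbf k}\min\{\text{load}(t),B\}$ is approximable for each $t$.

Every job keeps its phase for a further time $y$ with probability at least $e^{-qy}$. Concavity of $\min\{\cdot,B\}$ then gives $x_{\mathbf k}(t+y)\ge e^{-qy}x_{\mathbf k}(t)$. So $x_{\mathbf k}$ decreases at rate at most $qB$, and its total variation on $[0,1/T]$ is at most $3B$. A Riemann sum with a constant number of nodes therefore approximates $\mathcal R$.

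**The recursion.** We construct simple functions $\widehat W_t$ with $\|\widehat W_t-W_t\|_\infty\le4(T-t)\zeta$. Fact (iii) gives $\widehat W_{T-1}$.

Suppose $\widehat W_t$ has been constructed, with constant $A$. Its range has length at most $2B$, and
$$
|D_iD_i\widehat W_t|\le\sum_d|\theta_d|(1-\psi_{d,i})^2\le A^3w_i^2 .
$$
So Lemma 3 applies with $S=A^3$, and requests need at most a constant number $\nu$ of lumps.

Associate with a type $i$ lump the point $(\psi_{d,i}^{\,l_i})_d\in[0,1]^D$. Partition this cube into cells of side at most $\zeta/(A\nu)$, and keep only a cheapest lump from each cell. Replacing lumps by these representatives does not raise the price, and it changes $\widehat W_t$ by at most $\zeta$.

Let $\mathcal A'_t$ be the set of affordable requests made of at most $\nu$ representatives. It has constant size, and maximizing over it loses at most $2\zeta$. The restricted maximum equals $F(\psi_1^{\mathbf k},\dots,\psi_D^{\mathbf k})$, where
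$$
F(\mathbf z)=\max_{\mathbf a\in\mathcal A'_t}\Big\{\sum_d\theta_d\,z_d\,\psi_d^{\mathbf a}-\mathbf c\cdot\mathbf a\Big\}.
$$
This function is bounded by $A$ and is $A$-Lipschitz in the supremum norm. Approximate it within $\zeta$ by (ii), apply $\mathcal P_{1/T}$, and add the approximation of $\mathcal R$. The result is $\widehat W_{t-1}$, and the error has grown by at most $4\zeta$.

The plan maximizes $\widehat W_t(\mathbf k+\mathbf a)-\mathbf c\cdot\mathbf a$ over $\mathcal A'_t$. It loses at most $8T\zeta+2\zeta\le10T\zeta$ per stage, hence at most $\delta$ in total. Its construction uses a constant number of matrix exponentials and scans of the phases. ∎

## 7 Conclusion

For one resource with a linear overload cost, time-varying sizes change the computational nature of stochastic bin-packing. The best constant ratio achievable in polynomial time is that of random routing, unless $\mathrm P=\mathrm{NP}$. The obstruction is precise timing. Without a cap on jobs per server, a start-up delay of fixed relative length allows arbitrarily good approximation in quasi-polynomial time.

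Several questions remain:

- Is polynomial time possible under condition (a)?
- Can the schemes respect a given finite $K_{\max}$?
- Can they allow each job type its own time scale?
- Under condition (b), our plans see a configuration only through a constant number of products $\psi^{\mathbf k}$. The proof makes this number enormous. Do a few such statistics suffice for real workloads?

## Appendix A. Proof of Theorem 3 (Lower Bound)

Choose $r$ and a policy with $Z\le nr$. Relabel servers so that the policy always opens the idle server of lowest index. Stop arrivals at time $t$, and define $A_t$ and $\Omega_t$ as in Section 5.4. The number of servers ever used is at most the largest number of jobs present at once, whose expectation is $o(t)$.

As in [9], give each server a clock that runs only while it is active. Cut this clock into windows of length $1$, with an independent uniform offset that the policy does not see. Each window contains $T$ equally spaced decision points, the first at its start.

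*Keep* a job of a type in $\mathcal I_0$ if it has not left its initial phase by the first decision point after its arrival. *Count* it from that point to the end of the same window.

A type $i$ job is kept with probability at least $e^{-q/T}\ge1-\delta$, and it then has expected remaining work $w_i$. A kept job's work at age $x$ falls beyond its window only if a window boundary lies within $x$ after its arrival. Given the entire evolution of the system, this has probability at most $x$.

The expected uncounted work is therefore at most $(\delta+\tau)vrt=2\delta vrt$. The overload created by counted jobs is at most $\Omega_t$. So the counted jobs have expected served work at least $(1-2\delta)vrt-\mathbb E\Omega_t$, and their expected total price is at most $rt\,\mathbf c\cdot\boldsymbol\lambda$.

Given the offsets, the decision points are stopping times. A server's clock runs at unit speed whenever a counted job is present. Thus the counted jobs of one window form a run of a plan, whose extra information says nothing about future phase transitions. Decision points that are never reached are treated as empty requests.

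By the strong Markov property, each window that begins contributes at most $g(\mathbf c)$ to the expected served work minus price. The number of windows begun is at most $A_t$ plus twice the number of servers used. Hence
$$
(1-2\delta)vrt-\mathbb E\Omega_t-rt\,\mathbf c\cdot\boldsymbol\lambda\ \le\ g(\mathbf c)\big(\mathbb EA_t+o(t)\big).
$$
Divide by $nrt$, let $t\to\infty$, and use $N\le nr$ and $H\le\epsilon nr$. ∎

## Appendix B. Equivalence of the Two Objectives

A policy with $H\le\epsilon N$ has $Z=N$. Conversely, take any policy $\sigma$. Let $\sigma_x$ divert each job to a private server with probability $x$, while $\sigma$ continues as if the job had been placed as intended.

Diversion cannot increase overload, and $H(\sigma_1)=0$. Diverting one job changes the active time and the overload by at most that job's lifetime. So $N(\sigma_x)$ and $H(\sigma_x)$ are continuous in $x$.

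Let $x$ be the least value with $H(\sigma_x)\le\epsilon N(\sigma_x)$. If $x=0$, then $N(\sigma_x)\le Z(\sigma)$. Otherwise $N(\sigma_x)=H(\sigma_x)/\epsilon\le Z(\sigma)$. In both cases $\sigma_x$ meets the budget and uses at most $Z(\sigma)$ active servers on average. ∎
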